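# When long memory pays: Regions of phase transitions in hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which inference problems have phase transitions, and how many do they have? We study the optimal expected payoff of a decision about the current state of a finite hidden Markov model with a primitive transition matrix and positive observation probabilities. As a function of the model and the payoffs together, it is infinitely differentiable near a point if and only if one rule with a finite window of observations is optimal near that point. It is then rational. Every other point is a phase transition, and such points fill open regions. For nondegenerate two-state models, the same classification holds at fixed payoffs, for both the error probability and the discord. For generic two-state, two-symbol models, it holds when only the noise varies. In the symmetric binary model with transition probability $a<1/4$, the apparent jump of the discord is a power law with exponent $\ln(1-2a)/\ln[a/(1-2a)]$.

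## I. Introduction

An observer who tracks a system through noisy measurements must decide how much of the record to keep. The question arises in signal processing, feedback control, and the thermodynamics of information. Hidden Markov models (HMMs) give it a precise form. At low noise, the latest symbol can already be the best estimate of a binary state [1]. Beyond a threshold, older symbols start to matter, and the change resembles a phase transition [2,3].

Lathouwers and Bechhoefer [4] measured this change by the *discord* between estimates made with and without memory. They found the transition in several families of HMMs, along with further jumps and kinks at higher noise. They left open why some transitions look discontinuous and, more broadly, which settings have transitions and which have smooth crossovers.

Earlier results point in both directions. The entropy rate of a positive HMM is analytic [5], whereas estimates of the whole hidden path undergo first-order transitions [6]. The law of the filter, called the Blackwell measure [7], is singular for some parameters [8], as is its analog in the random-field Ising chain [9]. In certain other regions it is absolutely continuous for almost every parameter [10]. For the related Bernoulli convolutions, Fu [11] shows that averages of Hölder functions can fail to be differentiable in the parameter when the dimension is below one. The difficult regime is that of heavy overlap, where many histories give nearly the same belief and their singularities might cancel. We know of no earlier result that excludes such cancellation throughout this regime.

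In this article, we locate all the singularities of the optimal payoff, regarded as a function of the model and the payoffs, for finite HMMs with a primitive transition matrix and positive observation probabilities. They are exactly the points at which some history leaves two decisions tied. In particular, every model in which no finite window of observations is optimal sits at a phase transition.

Section II sets up the problem. Section III treats nondegenerate two-state models, where the payoffs can be held fixed. Section IV gives the general theorem, and Sec. V contrasts it with Gaussian observations. The main proofs are in the appendices.

## II. State estimation and ties

An HMM with $n\ge2$ states and $m\ge2$ symbols has transition matrix $A_{ij}=P(x_{t+1}=i|x_t=j)$ and observation matrix $B_{yi}=P(y_t=y|x_t=i)$. We assume that $B$ is positive and that $A$ is primitive, meaning that some power of it is positive. Zero entries of $A$ are held at zero, and $\theta=(A,B)$ is otherwise free. The chain is in its stationary distribution $p$.

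We write a history backward in time, $\omega=\omega_0\omega_1\cdots$, with $\omega_0$ the current symbol. For a word $w$ of length $|w|$, let $[w]$ be the set of histories that begin with $w$, and let $\bar w=w111\cdots$. With $M_y=\operatorname{diag}(B_{y1},\dots,B_{yn})A$ and $M_w=M_{w_0}M_{w_1}\cdots$,
$$P(x_0=i,\ \omega\in[w])=(M_wp)_i .\tag{1}$$
All sufficiently long products $M_w$ are positive. Birkhoff's contraction theorem [12] therefore gives probability vectors $\pi_\omega$ and constants $C$ and $\tau<1$, locally uniform in $\theta$, such that
$$\left\|\frac{M_wv}{\|M_wv\|_1}-\pi_\omega\right\|\le C\tau^{|w|}\tag{2}$$
for all $\omega\in[w]$ and all positive vectors $v$. The vector $\pi_\omega$ is the Bayesian filter given the entire past.

Suppose that there are $r\ge2$ decisions and that decision $d$ pays $c_d(i)$ in state $i$. The optimal expected payoff is
$$V(\theta,c)=\int\max_d c_d\cdot\pi_\omega\,dP=\lim_{N\to\infty}\sum_{|w|=N}\max_d c_d\cdot M_wp .\tag{3}$$
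When the $c_d$ are the $n$ unit vectors, the optimal decision is the filter estimate $\hat x^{\rm f}$, the most probable state. Its error probability is $R=1-V$. The discord of Ref. [4] is
$$D=2P(\hat x^{\rm f}\ne\hat x^{\rm o}),\tag{4}$$
where the naive estimate $\hat x^{\rm o}$ is a function of the current symbol. We hold this function fixed as the parameters vary.

The parameters **have a tie** if, for some history $\omega$, at least two decisions attain $\max_d c_d\cdot\pi_\omega$. For $R$ and $D$, ties refer to the most probable state. A tied history will usually have probability zero.

**Lemma 1.** *If $(\theta,c)$ has no tie, then for some $\ell$ a single rule based on the last $\ell$ symbols is optimal throughout a neighborhood of $(\theta,c)$.*

*Proof.* The space of histories is compact, and $\pi_\omega$ is jointly continuous in $\omega$ and $\theta$. The best decision thus wins by a uniform margin, which survives small changes of the parameters. By Eq. (2), it depends on finitely many symbols. ∎

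For such a rule $d(w)$, we have $V=\sum_{|w|=\ell}c_{d(w)}\cdot M_wp$. Hence $V$ is locally *rational*, that is, a ratio of polynomials with nonvanishing denominator. When the decisions are state estimates, so are $R$ and $D$. The problem is to understand what happens when there is a tie.

## III. Two-state HMMs

### A. Transitions in the error and the discord

We call a two-state model *nondegenerate* if $A$ is positive, $\det A\neq0$, and the two columns of $B$ differ. The states are then correlated in time, and the symbols are informative. For two symbols, we follow Ref. [4] and write the off-diagonal entries of $A$ as $\bar a\mp\Delta a/2$ and those of $B$ as $\bar b\mp\Delta b/2$.

**Theorem 2.** *Consider nondegenerate two-state HMMs with $m\ge2$ symbols, and let $F$ be either $R$ or $D$.*

*(a) $F$ is continuous.*

*(b) If $\theta_0$ has no tie, $F$ is rational near $\theta_0$. If $\theta_0$ has a tie, there is an integer $k$ such that $F$ is not $C^k$ on any neighborhood of $\theta_0$.*

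*(c) Let $m=2$. For all $(\bar a,\Delta a,\Delta b)$ outside a meager set, the function $\bar b\mapsto F$ is $C^\infty$ near a point $\bar b\ne1/2$ if and only if the model at that point has no tie.*

The proof is in App. B. Each history changes its decision across a surface in parameter space, and uncountably many of these surfaces can pass through one point. We show that, arbitrarily near any tie, there is a point where a surface of extreme slope is the edge of a whole bundle of surfaces. Averaging $F$ along this edge smooths out every other contribution and leaves a one-sided power law, which nothing can cancel.

### B. The symmetric model

Let $\Delta a=\Delta b=0$, with $\bar a=a\in(0,1/4)$ and $\bar b=b\in(0,1/2)$, and let $\hat x^{\rm o}$ be the current symbol. The known threshold [1,3] is $b_{\rm c}=\frac12(1-\sqrt{1-4a})$. Define $b_*\in(b_{\rm c},1/2)$ by
$$(1-2a)\,b_*(1-b_*)=\Lambda_0^3,\qquad \Lambda_0=\tfrac12\left(\sqrt{5-4a}-1\right).$$
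Below, $\asymp$ means equality up to factors bounded away from zero and infinity.

**Proposition 3.** *(a) There is a tie exactly when $b\ge b_{\rm c}$. For $b>b_{\rm c}$, all nearby models, symmetric or not, have ties.*

*(b) As $b\downarrow b_{\rm c}$ at fixed $a$,*
$$D\asymp(b-b_{\rm c})^{\alpha_{\rm c}},\qquad \alpha_{\rm c}=\frac{\ln(1-2a)}{\ln[a/(1-2a)]}\in(0,1).\tag{5}$$

*(c) At fixed $a$, the function $b\mapsto R$ is not $C^2$ on any subinterval of $(b_{\rm c},b_*)$.*

The proof is in App. C. Together with Theorem 2, part (a) shows that the threshold is the boundary of an open region consisting entirely of transitions. Part (b) explains the apparent jump at the threshold in Refs. [3,4]. For $a=0.05$, the exponent is about $0.036$, and such a power law is hard to tell from a step. For the same $a$, the interval in part (c) is approximately $(0.053,0.376)$.

## IV. More states and symbols

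We now allow any number of states, symbols, and decisions. The payoffs are counted among the parameters, much as an external field is counted among the couplings of a magnet.

**Theorem 4.** *Let $A$ be primitive and $B$ positive. For any point $(\theta,c)$, the following are equivalent:*

*(i) $V$ is $C^\infty$ on some neighborhood of $(\theta,c)$.*

*(ii) There is no tie at $(\theta,c)$.*

*(iii) A single rule based on a finite window of observations is optimal throughout some neighborhood of $(\theta,c)$.*

*(iv) $V$ is rational on some neighborhood of $(\theta,c)$.*

No genericity, separation, or dimension condition is needed. Lemma 1 and the remark after it give (ii)⇒(iii)⇒(iv)⇒(i). Appendix D proves (i)⇒(ii).

The idea is to change how often histories occur without changing the decisions that they produce. There is a curve of models and payoffs with this property. Along it, smoothness with respect to a payoff propagates by analytic continuation. Far along the curve, one symbol dominates, and the filter is too concentrated for $V$ to be smooth at a tie.

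The payoffs can be held fixed if symbols may depend on transitions as well as on states. In such an *edge-emitting* HMM, the $M_y$ are arbitrary positive matrices whose sum $A$ is column stochastic.

**Corollary 5.** *On the space of positive edge-emitting HMMs with $n$ states and $m$ symbols, the error probability $R$ is $C^\infty$ near a model if and only if that model has no tie. In that case, $R$ is rational near it.*

## V. Infinitely many symbols

Reference [4] observed that the transitions disappear for Gaussian observations. For the error probability, a standard perturbation argument confirms this.

Take two states, positive $A$, and observations $\pm1$ plus Gaussian noise of variance $\varsigma^2>0$. The log-odds $L_t$ of the filter form a Markov chain. If $\rho=A\pi_t$ is the prediction, then $L_{t+1}$ is a mixture, with weights $\rho_1$ and $\rho_2$, of Gaussians with variance $4/\varsigma^2$ and means $\ln(\rho_1/\rho_2)\pm2/\varsigma^2$.

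The $\rho_i$ are bounded below. This transition density therefore satisfies Doeblin's condition. It also extends holomorphically in $(A,\varsigma)$ as an element of $L^1(\mathbb R)$, uniformly in $L_t$. The eigenvalue 1 of the transition operator on $L^1$ is then simple and isolated, so the stationary density $\phi$ depends analytically on the parameters [13]. Hence $R=\int\phi(L)(1+e^{|L|})^{-1}dL$ is real analytic, even though ties are present.

## VI. Conclusion

For the finite HMMs considered here, we have found only two kinds of local behavior. Either a finite window is optimal and the optimal payoff is rational, or there is a tie and the optimal payoff is not smooth. The second kind occupies open regions, so the few kinks visible in simulations belong to a continuum of transitions. Both ingredients of discreteness play a role. Replacing the decision by the logarithmic loss of the entropy rate restores analyticity for positive models [5], and so does replacing the symbols by Gaussian observations in two-state models.

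Two questions about restricted families remain open. For $n\ge3$ and symbols that depend only on the state, we have not shown that the singularities persist when the payoffs are frozen. Also, Theorem 2(c) concerns generic lines and does not decide a prescribed one, such as a line with $\Delta b=0$. On the exactly symmetric line, we have proved nonsmoothness in $b$ alone only up to $b_*$, although every point with $b\geq b_{\rm c}$ is singular in the full parameter space.

## Appendix A: Sums over words at complex parameters

The following estimate, and its use in telescoping series, follow Peres [14] and Han and Marcus [5].

**Lemma 6.** *Let the matrices $T_y(z)$ and the vector $v(z)$ be holomorphic near a real point $z_0$. Suppose that each entry of $T_y$ either vanishes identically or is positive at $z_0$. Suppose also that $v(z_0)$ is positive and fixed by $\sum_yT_y(z_0)$. Then for every $\delta>0$ there is a complex neighborhood $U$ of $z_0$ such that, for all $N$,*
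$$\sum_{|w|=N}\sup_U\|T_wv\|_1\le C(1+\delta)^N .\tag{A1}$$

*Proof.* Choose $U$ so that $|T_y(z)|\le(1+\delta)T_y(z_0)$ and $|v(z)|\le2v(z_0)$ entrywise. Multiply these bounds and sum over $w$. ∎

When applying the lemma, we always take $(1+\delta)\tau<1$.

## Appendix B: Transitions in two-state HMMs

### 1. Coordinates

Let $L_\omega=\ln[\pi_\omega(1)/\pi_\omega(2)]$, so that a tie means $L_\omega=0$. Define
$$\epsilon=\sqrt{\frac{A_{12}A_{21}}{A_{11}A_{22}}},\qquad \xi=\frac12\ln\frac{A_{11}A_{21}}{A_{12}A_{22}},\qquad \eta_y=\ln\frac{A_{11}B_{y1}}{A_{22}B_{y2}} .$$
Substitution into the filter recursion shows that the symbol $y$ updates $X=L+\xi$ by the map
$$f_y(X)=\eta_y+g(X),\qquad g(X)=\ln\frac{e^X+\epsilon}{\epsilon e^X+1}.$$
The function $g$ is bounded, and
$$g'(X)=\frac{1-\epsilon^2}{1+\epsilon^2+2\epsilon\cosh X},\qquad \sup|g'|<1.$$
Thus $X_\omega=\lim_N f_{\omega_0}\circ\cdots\circ f_{\omega_N}(0)$ depends only on $\sigma=(\epsilon,\eta)$. Nondegeneracy means that $\epsilon\ne1$ and that the $\eta_y$ are not all equal. Each $f_y$ is then strictly monotone. Write $K=\{X_\omega\}$; there is a tie exactly when $\xi\in K$.

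For $\sigma$ in a small complex neighborhood of any real point with $\epsilon>0$, the $f_y$ still contract a complex neighborhood of a large interval. Hence $X_\omega$ is holomorphic there. After enlarging $\tau<1$ if necessary,
$$|X_\omega-X_{\omega'}|\le C\tau^N\tag{B1}$$
there, whenever $\omega$ and $\omega'$ share $N$ initial symbols. Cauchy's estimates give the same bound for each derivative.

The Jacobian of $(\ln\epsilon,\xi)$ with respect to the logits of $A_{21}$ and $A_{12}$ is $-\frac12\det A\neq0$. At fixed $A$, the possible variations of $\eta$ form the sum of the two hyperplanes orthogonal to the columns of $B$. These hyperplanes differ, so their sum is $\mathbb R^m$. We can therefore complete $(\sigma,\xi)$ to local analytic coordinates $(\sigma,\xi,\zeta)$ on the space of models.

### 2. Continuity

Let $\beta$ be the smallest entry of $B$. Since $M_yp\ge\beta p$,
$$P[wy]\ge\beta P[w].\tag{B2}$$
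Write $f_w$ for the composition along $w$. As $K$ has at least two points, there are words $v,v'$ of a common length $j$ with $f_v(K)\cap f_{v'}(K)=\emptyset$. Each $f_w$ is injective, so at least one of $[wv]$ and $[wv']$ contains no tied history. By Eq. (B2) and induction, the cylinders of length $jN$ that contain a tied history have total probability at most $(1-\beta^j)^N$.

Thus $P(L=0)=0$. On each of the other cylinders, the decisions do not change under small changes of $\theta$. Since the probabilities in Eq. (1) are continuous, part (a) of Theorem 2 follows.

We can now write both observables as
$$F=F_0+\mu\{L>0\},\tag{B3}$$
with $F_0$ rational and $\mu$ a signed measure on histories:

- For $R$, take $F_0=p_1$ and $d\mu=-\tanh(L/2)\,dP$, so that $\mu[w]=(-1,1)M_wp$.
- For $D$, take $F_0=2P(\hat x^{\rm o}=1)$, with $d\mu=-2\,dP$ where $\hat x^{\rm o}=1$ and $d\mu=2\,dP$ elsewhere.

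In both cases, Lemma 6 applies to the masses $\mu[w]$.

### 3. A history with an isolated slope

Suppose that $\epsilon\neq1$ and that the $\eta_y$ are distinct. Let $y_+$ and $y_-$ be the symbols with the largest and smallest $\eta_y$. By monotonicity, the maximum and minimum of $K$ are attained by unique histories $\omega^+$ and $\omega^-$. These are $(y_\pm)^\infty$ if $\epsilon<1$ and $(y_\pm y_\mp)^\infty$ if $\epsilon>1$. A **tip** is a history $w\omega^\pm$. It maximizes or minimizes $X$ on $[w]$.

Call $\sigma$ *generic* if $\epsilon\neq1$ and distinct eventually periodic histories have distinct values of $X$. This forces the $\eta_y$ to be distinct. Generic points are dense. Indeed, after cancelling a common prefix, each of the countably many excluded equations $X_\omega=X_{\omega'}$ has $\omega_0\ne\omega_0'$. It is then a nontrivial analytic equation, because $X_\omega=\eta_{\omega_0}$ at $\epsilon=1$.

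**Lemma 7.** *Let $\sigma$ be generic, and let $I$ be an open interval that meets $K$. There is a tip $\omega^*$ with $X_{\omega^*}\in I$ such that no other history has the same pair $(X,\partial_\epsilon X)$.*

*Proof.* Put $S_\omega=\operatorname{sgn}(\epsilon-1)\,\partial_\epsilon X_\omega$. We first show that if $\omega$ is not a tip, then there are histories $\omega'$ with
$$\Delta=X_{\omega'}-X_\omega>0\quad\text{and}\quad (S_{\omega'}-S_\omega)/\Delta\ \text{ arbitrarily large}.\tag{B4}$$

For infinitely many $N$, the pair $\omega_N\omega_{N+1}$ is not the initial pair of $\omega^+$ or $\omega^-$, since otherwise $\omega$ would be a tip. For such $N$, write $\omega=w\tilde\omega$ with $|w|=N$. By compactness and the uniqueness of $\omega^\pm$, the value $Z=X_{\tilde\omega}$ is at least a fixed distance from both ends of $K$. Choose $\omega'=w\omega^\pm$ with the sign that makes $\Delta>0$, and put $Z'=X_{\omega^\pm}$.

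Define
$$\Gamma_y=\begin{pmatrix}e^{\eta_y/2}&0\\0&e^{-\eta_y/2}\end{pmatrix}\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix},\qquad \mathbf e(Z)=\begin{pmatrix}e^{Z/2}\\e^{-Z/2}\end{pmatrix}.$$
Then $\Gamma_w\mathbf e(Z)=\rho_w(Z)\,\mathbf e(f_wZ)$, where $\rho_w(Z)$ is the geometric mean of the two components on the left. Taking determinants of the pair of vectors at $Z'$ and $Z$ gives
$$\sinh\frac\Delta2=\frac{(1-\epsilon^2)^N\sinh[(Z'-Z)/2]}{\rho_w(Z)\,\rho_w(Z')}.\tag{B5}$$
At fixed $Z$, those components are polynomials in $\epsilon$ of degree at most $N$ with nonnegative coefficients. Hence $0\le\epsilon\,\partial_\epsilon\ln\rho_w\le N$. Also, $|\partial_Z\ln\rho_w|\le1/2$, and $\partial_\epsilon Z$ and $\partial_\epsilon Z'$ are bounded. The total logarithmic derivative of Eq. (B5) with respect to $\epsilon$ is therefore
$$\le-\frac{2N\epsilon}{1-\epsilon^2}+O(1)\quad(\epsilon<1),\qquad\ \ge\frac{2N}{\epsilon(\epsilon^2-1)}+O(1)\quad(\epsilon>1).$$
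In either case, $S_{\omega'}-S_\omega\ge(c_0N-C)\tanh(\Delta/2)$ with $c_0>0$. Since $\Delta\to0$, this proves Eq. (B4).

Now fix $X^\circ\in K\cap I$ and maximize the continuous function
$$\omega\mapsto S_\omega-M|X_\omega-X^\circ| .$$
For large $M$, every maximizer has $X\in I$. By Eq. (B4), every maximizer is a tip. Let $\omega^*$ be one. Any history with the same pair $(X,\partial_\epsilon X)$ is also a maximizer, and hence a tip. By genericity, it equals $\omega^*$. ∎

### 4. Averaging along the tip

The first statement of Theorem 2(b) follows from Lemma 1. For the second, let $\theta_0$ have a tie. Choose $\beta$ and $\tau$ so that Eqs. (B1) and (B2) hold near $\theta_0$, and fix an integer $k>1+\ln\beta/\ln\tau$.

By Lemma 7 and the continuity of $X_\omega$, every neighborhood of $\theta_0$ contains a point $\theta_1=(\sigma_1,\xi_1,\zeta_1)$ with $\xi_1=X_{\omega^*}(\sigma_1)$ for a tip $\omega^*$ as in the lemma. Write $\omega^*=w^*\omega^\pm$ with $w^*$ nonempty, and set
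$$E=[w^*],\qquad Y_\omega=X_\omega-X_{\omega^*},\qquad u=\xi-X_{\omega^*}.$$
Then $L_\omega=Y_\omega-u$. Two properties hold at $\sigma_1$ and persist nearby:

1. On $E$, either $Y\le0$ throughout or $Y\ge0$ throughout.
2. On the compact set $E^c$, the pair $(Y_\omega,\partial_\epsilon Y_\omega)$ does not vanish.

We use $(\epsilon,\gamma,u)$ as coordinates, where $\gamma=(\eta,\zeta)$. Let $\chi(\epsilon,\gamma)\ge0$ be a nonzero smooth bump function with sufficiently small support around the coordinates of $\theta_1$. For small $u$, define
$$\Phi(u)=\int\chi F\,d\epsilon\,d\gamma .$$
By Eq. (B3), $\Phi$ is the sum of a smooth term and the contributions $\Phi_E$ and $\Phi_{E^c}$ of histories in $E$ and $E^c$. The splitting is an elementary form of the separation of singularities by their normal directions [15].

*The contribution of $E^c$ is smooth.* Property 2, compactness, and the implicit function theorem split $E^c$ into finitely many cylinders $E'$. On each, one of two things happens near $\theta_1$. In the first case, $L$ has constant sign, and the contribution of $E'$ is smooth. In the second,
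$$L_\omega>0\iff\epsilon>e_\omega(\gamma,u)\qquad(\omega\in E'),$$
or the same holds with the last inequality reversed. The two orientations are treated identically. The functions $e_\omega$ are holomorphic on a common complex neighborhood. They inherit the bound (B1), because $\partial_\epsilon Y_\omega$ stays close to a nonzero constant.

In the second case, $P(L=0)=0$ and bounded convergence show that the contribution of $E'$ is the limit of
$$\Phi_N(u)=\sum_{|w|=N,\ [w]\subset E'}\int d\gamma\int_{e_{\bar w}}^\infty\chi\,\mu[w]\,d\epsilon .$$
Because $\mu[w]=\sum_y\mu[wy]$,
$$\Phi_{N+1}-\Phi_N=\sum_{w,y}\int d\gamma\int_{e_{\overline{wy}}}^{e_{\bar w}}\chi\,\mu[wy]\,d\epsilon .$$
Parametrize each inner interval linearly by $[0,1]$. Its length is $O(\tau^N)$, as is each $u$-derivative of that length. For every $j$, Cauchy's estimates then bound the $C^j$ norm of a term by $C_j\tau^N\sup_U|\mu[wy]|$, where the complex neighborhood $U$ does not depend on $j$. By Lemma 6,
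$$\|\Phi_{N+1}-\Phi_N\|_{C^j}\le C_j'\,[(1+\delta)\tau]^N .$$
This is summable, so $\Phi_{E^c}$ is $C^\infty$.

*The contribution of $E$ is not.* Suppose that $Y\le0$ on $E$. The other case is the same after writing $\mu(E\cap\{L>0\})=\mu(E)-\mu(E\cap\{L<0\})$ and reversing the sign of $u$.

For $u\ge0$, we have $\Phi_E(u)=0$. For small $u<0$, Eq. (B1) gives $L\ge|u|/2$ on a cylinder around $\omega^*$ of length $\ln|u|/\ln\tau+O(1)$. The measure $\mu$ has one sign on $E\cap\{L>0\}$, since all histories in $E$ share their current symbol. With Eq. (B2), this gives
$$|\Phi_E(u)|\ge c_0|u|^{1+\ln\beta/\ln\tau}\qquad(u<0).\tag{B6}$$

If $F$ were $C^k$ near $\theta_1$, then $\Phi$, and hence $\Phi_E$, would be $C^k$. As $\Phi_E$ vanishes on one side of zero, it would be $O(|u|^k)$. This contradicts Eq. (B6) and proves part (b).

### 5. Varying only the noise

Let $m=2$ and $q=(\bar a,\Delta a,\Delta b)$, and suppose that $\Delta a\ne0$ at $\theta_0$. We can then arrange that $\partial_{\bar b}u\ne0$ at $\theta_1$.

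To see this, suppose that $\partial_{\bar b}u$ vanishes on an open piece of the surface $u=0$. The piece then contains a segment in the $\bar b$ direction. By analyticity, $L_{\omega^*}=-u$ vanishes along the whole line. But at $\bar b=1/2$ the symbols carry no information, and $L_{\omega^*}=\ln(p_1/p_2)\neq0$. We may therefore move $\theta_1$ slightly within the surface to obtain $\partial_{\bar b}u\ne0$. Properties 1 and 2, which are all that the averaging used, still hold.

Now $(q,u)$ are coordinates, and
$$\Phi(u)=\int\tilde\chi(q,u)\,F\big(q,\bar b(q,u)\big)\,dq$$
with $\tilde\chi$ and $\bar b$ smooth. Suppose that the functions $F(q,\cdot)$ were bounded in $C^{k-1,1}$ near $\theta_0$, uniformly in $q$. Then $\Phi_E$ would be $C^{k-1,1}$ and hence $O(|u|^k)$, again contradicting Eq. (B6).

For a closed interval $J\not\ni1/2$ with rational endpoints and integers $k,M$, consider the set of $q$ for which $\|F(q,\cdot)\|_{C^{k-1,1}(J)}\le M$. By continuity of $F$ and the Arzelà–Ascoli theorem, it is closed within the open set of $q$ for which $J$ is admissible. Its boundary is thus nowhere dense. Discard these countably many boundaries, together with the plane $\Delta a=0$.

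For a remaining $q$, smoothness of $F(q,\cdot)$ near a point $\bar b$ puts $q$ in the interior of one of these sets for every $k$, with $\bar b$ interior to $J$. By the preceding paragraph, there is no tie at $(q,\bar b)$. The converse is Lemma 1. This proves part (c). ∎

## Appendix C: The symmetric model

Here $\epsilon=a/(1-a)$, $\xi=0$, and $\eta_1=-\eta_2=\eta=\ln[(1-b)/b]$.

*Part (a).* Let $L^*$ be the fixed point of $f_1$. The images of $[-L^*,L^*]$ under $f_1$ and $f_2$ are $[2\eta-L^*,L^*]$ and its mirror image. If $L^*<2\eta$, neither contains zero, and there is no tie. Otherwise they cover the interval, so $K=[-L^*,L^*]$ and there is a tie.

Since $0<g'\le1-2a$, the difference $L^*-2\eta$ has the same sign and order of magnitude as $g(2\eta)-\eta$. Direct calculation gives
$$e^{g(2\eta)-\eta}-1=\frac{\epsilon(e^\eta-1)}{\epsilon e^{2\eta}+1}\left(\frac1a-\frac1{b(1-b)}\right).\tag{C1}$$
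This identifies the threshold. For $b>b_{\rm c}$, the two images overlap strictly and $\xi$ is interior to $K$. Both properties survive small perturbations of the model.

*Part (b).* The matrices $M_1$ and $M_2$ have the same eigenvalues $\Lambda_+>\Lambda_->0$, with sum $1-a$ and product $(1-2a)b(1-b)$. Put $\lambda=\Lambda_-/\Lambda_+$ and $\alpha(b)=\ln\Lambda_+/\ln\lambda$. Diagonalizing $M_y$ shows that, for fixed $w$ and locally uniformly in $b$,
$$P[wy^N]\asymp\Lambda_+^N,\qquad |L_{wy^N\omega}-L_{wy^\infty}|\asymp\lambda^N\,|L_\omega-L_{y^\infty}| .\tag{C2}$$

By symmetry, $D=4P(\omega_0=1,\,L<0)$. The minimum of $L$ on the cylinder $[1]$ is $-\delta$, attained at $12^\infty$, where $\delta=L^*-2\eta\asymp b-b_{\rm c}$ by Eq. (C1). By Eq. (C2), the event $\{\omega_0=1,\,L<0\}$ lies between two cylinders $[12^N]$ with $N=\ln\delta/\ln\lambda+O(1)$. Thus $D\asymp\delta^{\alpha(b)}$. At $b_{\rm c}$ the eigenvalues are $1-2a$ and $a$, and $\alpha(b)=\alpha_{\rm c}+O(b-b_{\rm c})$. Equation (5) follows.

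*Part (c).* The condition $\alpha(b)<1$ is $\Lambda_+^2>1-a-\Lambda_+$. This is $\Lambda_+>\Lambda_0$, or $b<b_*$. Fix an open interval $J\subset(b_{\rm c},b_*)$. We first find a tip whose $L$ has a simple zero in $J$.

No $L_\omega$ vanishes identically in $b$, since there are no ties below $b_{\rm c}$. There are countably many tips, so we can choose $b_0\in J$ at which no tip is tied. Some history $\omega$ is tied at $b_0$; let its zero have order $j$.

For infinitely many $N$, write $\omega=w\tilde\omega$ as in the proof of Lemma 7. Choose $\omega'=wy^\infty$ so that $\Delta=L_{\omega'}-L_\omega$ has the sign opposite to that of $L_\omega$ just to the right of $b_0$. Differentiating Eq. (B5) in $b$ gives $|\partial_b\Delta|\le CN|\Delta|$ near $b_0$. On $[b_0,b_0+1/N]$, we therefore have $|\Delta|\asymp s$, where $s=|\Delta(b_0)|\le C\tau^N$.

It follows that $L_{\omega'}$ has a zero $b_1$ with $b_1-b_0\asymp s^{1/j}$. At $b_1$, we have $|\partial_bL_\omega|\asymp s^{1-1/j}$, whereas $|\partial_b\Delta|\le CNs$. For large $N$, the zero is simple and lies in $J$. Fix such an $\omega'$ and $b_1$.

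Let $\nabla^2$ denote the second difference at $b_1$ with a small step $\delta$. By Eq. (C2), there is a cylinder around $\omega'$ of probability $\asymp\delta^{\alpha(b_1)}$ on which $L$ has opposite signs at $b_1\pm\delta$, with $|L|\ge c_0\delta$ at both points. With $\mu[v]=(-1,1)M_vp$, Eq. (2) gives
$$1-2R=\sum_{|v|=N}|\mu[v]|+O(\tau^N).$$
Now take $N=\lceil C_1\ln(1/\delta)\rceil$, with $C_1$ so large that $\tau^N\le\delta^2$ and $N$ exceeds the length of that cylinder.

For any real function $\varphi$, we have $\nabla^2|\varphi|\ge-|\nabla^2\varphi|$. If $\varphi(b_1\pm\delta)$ have opposite signs, we may add $2\min_\pm|\varphi(b_1\pm\delta)|$ to the right side. Each $\mu[v]$ is a signed sum over state paths of terms with $N$ factors $b$ or $1-b$. Hence $|\partial_b^2\mu[v]|\le CN^2P[v]$, and $P[v]$ varies by only a bounded factor for $|b-b_1|\le\delta$. Summing over $v$ gives
$$\nabla^2(1-2R)\ge c_0'\,\delta^{1+\alpha(b_1)}-C\delta^2\ln^2\delta .$$
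Since $\alpha(b_1)<1$, this is not $O(\delta^2)$. Thus $R$ is not $C^2$ on $J$. ∎

## Appendix D: Transitions in general HMMs

We prove (i)⇒(ii) in Theorem 4. Suppose that $V$ is $C^\infty$ near $(\theta,c)$ and that decision 1 is tied for optimal at a history $\omega^\circ$. Define
$$G(\omega)=\max_{d\ge2}(c_d-c_1)\cdot\pi_\omega ,$$
so that $G(\omega^\circ)=0$. By Eq. (2), $G$ varies by at most $C\tau^N$ on each cylinder of length $N$. The function $G$ and the constant $\tau$ stay fixed throughout the proof.

### 1. Reweighting the histories

Let $z_1=1$ and $z_y=z$ for $y\ge2$, where $z>0$. Let $\kappa(z)$ be the Perron eigenvalue of $\sum_yz_yM_y$. Normalize its right and left eigenvectors $v(z)$ and $h(z)$ by $\mathbf 1\cdot v=h\cdot v=1$. All three are analytic in $z$, and at $z=1$ we have $\kappa=1$, $v=p$, and $h=\mathbf 1$. Put
$$T_y=z_yM_y/\kappa,\qquad H=\operatorname{diag}h,\qquad M_y^z=HT_yH^{-1}.$$
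This is a Doob transform. The sum $\sum_yM^z_y$ is column stochastic, with stationary vector $Hv$ and the same zero pattern as $A$. Each $M^z_y$ is a positive diagonal matrix times $HAH^{-1}$. The $M^z_y$ therefore define an HMM $\theta^z$ in our parameter space, with $\theta^1=\theta$.

Since $\sum_yT_yv=v$, the numbers $Q_z[w]=\mathbf 1\cdot T_wv$ define a probability measure $Q_z$ on histories. Give $\theta^z$ the payoffs
$$c_1^{z,s}=H^{-1}(c_1+s\mathbf 1),\qquad c_d^{z,s}=H^{-1}c_d\quad(d\ge2).$$
In Eq. (3), the factors of $H$ cancel. Moreover, $T_w$ is a scalar multiple of $M_w$, so Eq. (2) applies to $T_wv$ with the original vectors $\pi_\omega$. Thus
$$V(\theta^z,c^{z,s})=\int\Big[\max_{d\ge2}c_d\cdot\pi_\omega+\big(s-G(\omega)\big)_+\Big]dQ_z .\tag{D1}$$
The second derivative of this expression in $s$, taken as a distribution, is the law $\nu_z$ of $G$ under $Q_z$.

By assumption, the left side is $C^\infty$ near $(z,s)=(1,0)$. For $z$ in a closed interval $J$ around 1, the measure $\nu_z$ therefore has a smooth density near zero, with each derivative bounded uniformly in $z$. Choose a smooth bump $\chi\ge0$ supported there, with $\chi(0)=1$, and set
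$$\Psi_t(z)=\int\chi(s)e^{its}\,d\nu_z(s).$$
Integration by parts gives, for every $k$,
$$\sup_{z\in J}|\Psi_t(z)|\le C_k(1+|t|)^{-k}.\tag{D2}$$

### 2. Propagating smoothness

As $z\to0$, $\kappa(z)$ tends to the Perron eigenvalue $\kappa_0>0$ of $M_1$. Fix $z_*>0$, to the left of $J$, so small that
$$\kappa_0/\kappa(z_*)>\tau .\tag{D3}$$

The function $\varphi_t=\chi(G)e^{itG}$ varies by at most $C(1+|t|)\tau^N$ on cylinders of length $N$. Telescoping its approximations on cylinders gives
$$\Psi_t(z)=\varphi_t(111\cdots)+\sum_{N\ge0}\ \sum_{|w|=N}\sum_yQ_z[wy]\,\big[\varphi_t(\overline{wy})-\varphi_t(\bar w)\big].$$
By Lemma 6, this series converges uniformly on a complex disk around each positive $z$. The disks do not depend on $t$. Finitely many of them cover the segment from $z_*$ to the right end of $J$. On their union $\Omega$, the function $\Psi_t$ is holomorphic and satisfies
$$\sup_\Omega|\Psi_t|\le C(1+|t|).\tag{D4}$$

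We now use the two-constants theorem [16]. For a nondegenerate compact segment $J$ in a bounded domain $\Omega$ and a point $z_*\in\Omega\setminus J$, there is a $\vartheta\in(0,1)$ such that every bounded holomorphic function $\Psi$ on $\Omega$ obeys
$$|\Psi(z_*)|\le\Big(\sup_J|\Psi|\Big)^{\vartheta}\Big(\sup_\Omega|\Psi|\Big)^{1-\vartheta}.$$
With Eqs. (D2) and (D4), this shows that $\Psi_t(z_*)$ decays faster than every power of $|t|$. By Fourier inversion, the measure $\chi\nu_{z_*}$ has a bounded density.

### 3. The contradiction

Choose a prefix $w$ of $\omega^\circ$ so long that $\chi(G)\ge1/2$ on $[w]$. The image of $[w1^N]$ under $G$ lies in an interval of length $C\tau^N$. On the other hand, $v(z_*)$ dominates a positive multiple of the Perron vector of $M_1$, so
$$Q_{z_*}[w1^N]\ge c_0\,[\kappa_0/\kappa(z_*)]^N$$
for some $c_0>0$. By Eq. (D3), the ratio of mass to length tends to infinity. This contradicts the bounded density and proves Theorem 4. ∎

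### 4. Edge-emitting models

The proof above applies unchanged to positive edge-emitting HMMs, since that class is also preserved by $\theta\mapsto\theta^z$. To obtain Corollary 5, suppose that $R$ is $C^\infty$ near $\theta$.

Take $n$ payoff vectors $c_d$ near the unit vectors, and put $\bar c=(\sum_dc_d-\mathbf 1)/n$. The matrix $W$ with rows $c_d-\bar c$ is close to the identity and has unit column sums. The matrices $WM_yW^{-1}$ thus form a positive edge-emitting HMM with stationary vector $Wp$. By Eq. (3),
$$V(\theta,c)=\bar c\cdot p+1-R\big(\{WM_yW^{-1}\}\big).$$
Hence $V$ is $C^\infty$ jointly in the model and the payoffs, and Theorem 4 shows that there is no tie. The converse follows from Lemma 1. ∎
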